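# The Exact Trade-off for Covering a Few Submodular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a minimum-cost subset $S$ of an $n$-element set such that $f_i(S)\ge b_i$ for $r$ monotone submodular functions $f_1,\dots,f_r$. For fixed $r$ and integer $\alpha\ge1$, Bajpai, Chekuri and Kulkarni gave a randomized algorithm that meets a $1-e^{-\alpha}-\epsilon$ fraction of each requirement at expected cost $(1+\epsilon)\alpha\,\mathsf{OPT}$. We give a deterministic algorithm that meets a $1-e^{-\alpha}$ fraction at cost at most $\alpha\,\mathsf{OPT}$, for every rational $\alpha\ge1$, in time $n^{O(r)}$. Neither bound can be improved, even for $r=1$, unless P = NP.

We also study whether $r$ can be removed from the exponent. For weighted coverage functions it can, and under the Exponential Time Hypothesis (ETH) the threshold for the covered fraction then becomes exactly $1-e^{-\lfloor\alpha\rfloor}$. For general submodular functions the threshold is strictly lower. As an application, we improve the approximation ratio for colorful set cover on deletion-closed set systems.

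## 1 Introduction

In Set Cover one buys sets of minimum total cost whose union is a given universe. Submodular Set Cover replaces this condition by $f(S)\ge b$ for a monotone submodular function $f$. The greedy algorithm has a logarithmic ratio for both problems [Wol82], and this is best possible [Fei98, DS14]. Constant ratios become possible if part of the requirement may be left unmet. For example, Sviridenko's algorithm [Svi04] reaches $(1-1/e)b$ at cost at most $\mathsf{OPT}$.

Fairness considerations lead to several simultaneous requirements, one for each group of points to be covered [BGKR14, BBB21]. If the number $r$ of requirements is part of the input, a factor $\Omega(\log r)$ in the cost is unavoidable, and Chekuri et al. [CIQVZ22] gave bi-criteria algorithms with this dependence. Bajpai, Chekuri and Kulkarni [BCK25] showed that fixed $r$ behaves almost like $r=1$. We show that nothing need be lost in the approximation, and we study the running time this takes.

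**Multiple Submodular Covering (MSC).** An instance $I$ of MSC has a ground set $N$ of size $n$, non-negative costs $c$, monotone submodular functions $f_1,\dots,f_r$, and requirements $b_1,\dots,b_r$. We write $\mathsf{OPT}$ for the least cost of a set meeting all requirements.

Theorem 1.1 and Corollary 1.1 of [BCK25] give, for integer $\alpha\ge1$, a random set $S$ with $f_i(S)\ge(1-e^{-\alpha}-\epsilon)b_i$ and $\mathbb E[c(S)]\le(1+\epsilon)\alpha\,\mathsf{OPT}$. The exponent of $n$ in the running time is of order $r\epsilon^{-3}\log(r/\epsilon)\log(1/\epsilon)$. Our main theorem removes both losses, the randomness, and the restriction to integers.

**Theorem 1.1.** *For every rational $\alpha\ge1$ there is a deterministic algorithm for MSC that runs in time $n^{9r+6}\,\mathrm{poly}(|I|)$ and returns a set $S$ such that (i) $f_i(S)\ge(1-e^{-\alpha})b_i$ for all $i\in[r]$ and (ii) $c(S)\le\alpha\,\mathsf{OPT}$.*

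This trade-off is optimal. Suppose that for $r=1$ one could cover a $1-\delta$ fraction at cost $\alpha\,\mathsf{OPT}$, for a constant $\delta<e^{-\alpha}$. Repeating this on the uncovered points of a universe $U$ would approximate Set Cover within $(1-\Omega(1))\ln|U|$, which is NP-hard [DS14].

**Dependence on the number of constraints.** Call a running time *fixed-parameter* if it has the form $\Gamma(r)\,\mathrm{poly}(|I|)$. Throughout, $\Gamma$ denotes a computable function. For weighted coverage functions we obtain the guarantee of [BCK25] in fixed-parameter time, deterministically and without the factor $1+\epsilon$ in the cost.

**Theorem 1.2.** *Let $\ell\ge1$ be an integer and let $\epsilon>0$. If the $f_i$ are explicitly given weighted coverage functions, then a set $S$ with $f_i(S)\ge(1-e^{-\ell}-\epsilon)b_i$ for all $i$ and $c(S)\le\ell\,\mathsf{OPT}$ can be found deterministically in time $\Gamma(r,\ell,\epsilon)\,\mathrm{poly}(|I|)$.*

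Both restrictions, to coverage functions and to integers, are necessary.

**Theorem 1.3.** *Assume ETH. For each integer $\ell\ge1$ there is $\epsilon_\ell>0$ with the following property. Put $\bar r=r$ if $\ell=1$ and $\bar r=\sqrt r$ otherwise. For all $1\le\alpha<\ell+1$ and $\epsilon>0$ there is a constant $C$ such that no deterministic algorithm with running time $\Gamma(r)\,|I|^{\bar r/\log^Cr}$ guarantees $c(S)\le\alpha\,\mathsf{OPT}$ together with either of the following:*

- *(a) $f_i(S)\ge(1-e^{-\ell}+\epsilon)b_i$ for all $i$, for weighted coverage functions;*
- *(b) $f_i(S)\ge(1-e^{-\ell}-\epsilon_\ell)b_i$ for all $i$, for monotone submodular functions.*

The thresholds for the covered fraction at cost $\alpha\,\mathsf{OPT}$ are therefore as follows, under ETH.

| Running time | Weighted coverage | Monotone submodular |
|---|---|---|
| polynomial for each fixed $r$ | $1-e^{-\alpha}$, attained | $1-e^{-\alpha}$, attained |
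| fixed-parameter | $1-e^{-\lfloor\alpha\rfloor}$ | strictly below $1-e^{-\lfloor\alpha\rfloor}$ |

For $\alpha<2$, the exponent in Theorem 1.1 is optimal up to a factor polylogarithmic in $r$. We do not determine the best exponent for $\alpha\ge2$, or the value of the last entry of the table.

**Colorful Set Cover and generalizations.** In Covering Coverage Functions (CCF), the $f_i$ are weighted coverage functions of one set system, and the requirements must be met in full. Colorful Set Cover is the case of $0/1$ weights. Suppose the system belongs to a deletion-closed class on which the Set Cover LP can be rounded within a factor $\beta$. For $r=1$, Inamdar and Varadarajan [IV18] obtained ratio $2(\beta+1)$, and [CIQVZ22] improved it to $\frac e{e-1}(\beta+1)$. Theorem 1.2 of [BCK25] extends the latter bound to fixed $r$, with randomization and an extra factor $1+\epsilon$. Our method improves this as well.

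**Theorem 1.4.** *Let $\rho>1$ be rational with $\rho-\ln\rho\ge\beta+1$. On such a class, CCF has a deterministic $\rho$-approximation with running time $n^{r+1}\,\mathrm{poly}(|I|)$.*

The infimum of the admissible $\rho$ is $\beta+\ln\beta+1+o(1)$. It is below $\frac e{e-1}(\beta+1)$ for every $\beta\ge1$, because $\ln\rho<\rho/e$ for $\rho>e$.

**Summary of Technical Contributions.** The algorithm of [BCK25] solves a continuous relaxation and then rounds it using concentration, which loses an $\epsilon$. We keep the solution almost integral while building it: at most $r$ coordinates are fractional after each step. Marginal values are measured against the whole support, so a fractional element can hide value that has not yet been bought. A second kind of step, which raises all fractional coordinates together, recovers this value. The result is a Covering Lemma whose only loss is the cost of $O(r)$ elements. We pay for these by guessing the most expensive optimal elements and then discarding some of them.

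Theorem 1.2 replaces the expensive elements by substitutes that behave like them on the cells of a partition of the universe. Theorem 1.3 rests on a submodular function obtained by giving signed weights to the points of a coverage function.

Several ingredients come from earlier work. Guessing expensive elements is the first stage of [BCK25], and our fractional benchmark is Wolsey's relaxation [Wol82]. The potential and step lengths follow multiplicative-weights methods such as [GK07]. Keeping few coordinates fractional goes back to [BF81, BG81], and Buchbinder and Feldman [BF18] used basic solutions to derandomize submodular maximization. Incremental values are used as in [CGQ15]. Section 5.2 uses an energy increment argument in the style of [FK99], and Section 6 builds on Feige's reduction [Fei98].

**Other Related Work.** Chekuri, Vondrák and Zenklusen [CVZ10] gave a randomized $(1-1/e-\epsilon)$-approximation for a fixed number of submodular objectives over a matroid. For a cardinality constraint, Udwani [Udw18] obtained this ratio deterministically in time $n^{O(r/\epsilon^4)}$. That paper and Spaeh and Miyauchi [SM25] also treat cardinality bounds much larger than $r$. Fixed-parameter submodular maximization has been studied with the solution size as the parameter; see [NVZ25]. The solution size is unrestricted in our results.

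**Organization.** Section 2 fixes notation. Section 3 proves the Covering Lemma, and Section 4 proves Theorem 1.1. Section 5 proves Theorems 1.4 and 1.2, and Section 6 proves Theorem 1.3.

## 2 Notation and Preliminaries

### 2.1 Problem Definitions

**Definition 2.1 (MSC).** Given rational costs $c:N\to\mathbb Q_{\ge0}$, value oracles for monotone submodular functions $f_i:2^N\to\mathbb Z_{\ge0}$ with $f_i(\emptyset)=0$, and rational requirements $b_i\le f_i(N)$ for $i\in[r]$, minimize $c(S)$ subject to $f_i(S)\ge b_i$ for all $i$.

The size $|I|$ includes $n$, $r$, and the bit lengths of $c$, the $b_i$ and the $f_i(N)$. By scaling, we also allow rational function values with a given common denominator. Requirements $b_i\le0$ can be dropped. Lower bounds on running times refer to large values of the parameter.

**Definition 2.2 (CCF).** CCF is the case of MSC in which $N$ is an explicit family of subsets of a universe $U$, and $f_i(S)$ is the sum of the weights $A_{ij}\ge0$ of the points $j$ covered by $S$. Here $|I|$ includes the set system and the weights.

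A class of set systems is *deletion-closed* if it is closed under removing sets and points. Theorem 1.4 assumes a polynomial-time algorithm that covers any coverable system in the class at cost at most $\beta\ge1$ times its Set Cover LP value.

### 2.2 Submodularity

Write $f(X\mid T)=f(X\cup T)-f(T)$. A vector $y\in[0,1]^N$ is a *fractional cover* if

$$f_i(T)+\sum_{a\in N}y_a f_i(a\mid T)\ge b_i\qquad\text{for all }T\subseteq N,\ i\in[r].\tag{1}$$

By submodularity and monotonicity, the indicator vector of a feasible set is a fractional cover. Coverage functions give a second example.

**Claim 2.1.** *In a CCF instance, let $y\in[0,1]^N$ and $0\le z_j\le\min\{1,\sum_{a\ni j}y_a\}$ for all $j$. Then $y$ is a fractional cover for the requirements $\sum_jA_{ij}z_j$.*

*Proof.* Point $j$ contributes $A_{ij}$ to the left side of (1) if $T$ covers it, and $A_{ij}\sum_{a\ni j}y_a$ otherwise. ∎

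For a list $T=(a_1,\dots,a_t)$ of distinct elements, define the *incremental values* $w_i^T(a_s)=f_i(a_s\mid\{a_1,\dots,a_{s-1}\})$. They are non-negative and sum to $f_i(T)$. Deleting elements from the list cannot decrease the incremental values of those that remain.

## 3 High-Level Algorithmic Framework and Covering Lemma

### 3.1 Covering Lemma

The following lemma places no restriction on $r$.

**Lemma 3.1 (Covering Lemma).** *Given an MSC instance in which every cost is at most $\lambda$, and a rational $\delta\in(0,1)$, one can find in deterministic polynomial time a set $T$ such that*

- *(i) $f_i(T)\ge(1-\delta)b_i$ for all $i\in[r]$, and*
- *(ii) $c(T)\le\ln(1/\delta)\,(c\cdot y+r\lambda)+(r+1)\lambda$ for every fractional cover $y$.*

We first describe how the algorithm limits the number of fractional coordinates. To *prune* a list $T$ with targets $q_1,\dots,q_r$, compute an optimal vertex of

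$$\min\{c\cdot x:\ x\in[0,1]^T,\ \ w_i^T\cdot x\ge q_i\text{ for all }i\in[r]\}\tag{2}$$

and delete the elements whose coordinate is zero.

**Claim 3.1.** *If $x$ is feasible for (2), pruning gives a sublist $T'$ and $x'\in(0,1]^{T'}$ such that $c\cdot x'\le c\cdot x$, at most $r$ coordinates of $x'$ are below $1$, and $f_i(T')\ge w_i^{T'}\cdot x'\ge q_i$ for all $i$.*

*Proof.* Apart from the bounds on the variables, (2) has $r$ constraints. So a vertex has at most $r$ fractional coordinates. Deleting the zero coordinates does not decrease any remaining incremental value. ∎

*Proof of Lemma 3.1.* The cases $\lambda=0$ and all $b_i\le0$ are trivial. Drop the non-positive requirements and scale so that $\lambda=1$ and every $b_i=1$. Put $\alpha=\ln(1/\delta)$. Choose a power of two $p\ge(n+r)(3\alpha+2\ln r+4)$, within a constant factor of this bound, and put $\eta=p^{-2}$.

The algorithm maintains a list $T$, initially empty, and *deficits* $d_i$, initially $1$. Constraint $i$ is *active* if $d_i>\delta$. There are two kinds of move, each with a gain vector $u$ and a price $\pi$:

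- *Inserting* $a\notin T$ has gains $u_i=f_i(a\mid T)$ and price $c(a)+\eta$.
- *Topping up* has gains $u_i=f_i(T)-(1-d_i)$ and price $r$.

**Algorithm 1.** While some constraint is active, perform the following steps. Then return $T$.

1. Choose a move that maximizes $\frac1\pi\sum_{i\text{ active}}d_i^{\,p-1}u_i$.
2. Let $s\le\eta$ be the largest power of $1/2$ such that $su_i\le\eta d_i$ for all active $i$.
3. Replace $d_i$ by $d_i-su_i$ for all active $i$. If the move inserts $a$, append $a$ to $T$.
4. Prune $T$ with targets $1-d_i$ for all $i\in[r]$.

*The invariant.* Let $P$ be the sum of $s\pi$ over the completed iterations. We claim that between iterations there is $x\in(0,1]^T$, with at most $r$ coordinates below $1$, such that

$$c\cdot x\le P\qquad\text{and}\qquad w_i^T\cdot x\ge1-d_i\quad\text{for all }i\in[r].\tag{3}$$

This holds initially, and it implies that all gains are non-negative.

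After inserting $a$, set $x_a=s$. This adds $su_i$ to $w_i^T\cdot x$ and at most $s\pi$ to the cost. After topping up, replace $x$ by $(1-s)x+s\mathbf 1$. The cost grows by at most $sr$, and the new value of $w_i^T\cdot x$ is at least

$$(1-s)(1-d_i)+sf_i(T)=1-d_i+su_i,$$

where $d_i$ is the old deficit. In both cases (3) holds for the new deficits, and Claim 3.1 restores the bound on the fractional coordinates.

At termination we therefore have (i), and also $c(T)\le P+r$.

*The cost.* Fix a fractional cover $y$. One exists, since $N$ is feasible. Put $C=c\cdot y+r$, so that $1\le C\le n+r$, and put $B=(1+1/p)C$. Consider the potential $\Phi=\sum_{i\text{ active}}d_i^{\,p}$.

Give weight $1$ to topping up and weight $y_a$ to inserting $a$. The weighted sum of the prices is at most $C+\eta n\le B$. By (1), the weighted sum of the gains for constraint $i$ is

$$f_i(T)-1+d_i+\sum_{a\notin T}y_af_i(a\mid T)\ge d_i.$$

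Hence the chosen move satisfies $\sum_{i\text{ active}}d_i^{\,p-1}u_i\ge\pi\Phi/B$.

For $0\le t\le\eta$ we have $(1-t)^p\le1-pt+p^2t^2/2\le1-(p-1)t$. Apply this with $t=su_i/d_i$. Constraints that become inactive only reduce the potential further, so the new potential is at most $\Phi\exp(-(p-1)s\pi/B)$.

At the start of any iteration, it follows that $\delta^p<\Phi\le r\exp(-(p-1)P/B)$. Thus

$$P\le C\,\frac{p+1}{p-1}\Big(\alpha+\frac{\ln r}p\Big)\le C\alpha+\frac{C(3\alpha+2\ln r)}p.$$

One more iteration adds at most $2r\eta\le C/p$. By the choice of $p$, we always have $P\le C\alpha+1$. This gives (ii).

*The running time.* An iteration with $s=\eta$ adds at least $\eta^2$ to $P$, so there are polynomially many such iterations. An iteration with $s<\eta$ multiplies some active deficit by at most $1-\eta/2$. This happens at most $1+2\alpha/\eta$ times for each constraint.

Each step length is a power of $1/2$ and is at least $\eta\delta/(2\max_if_i(N))$. So each iteration adds only polynomially many bits to the deficits, and all the linear programs have polynomial size. ∎

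Pruning also lets us shrink a set while retaining a prescribed share of every function.

**Lemma 3.2 (Thinning).** *Given $H\subseteq N$ and a rational $\theta\in[0,1]$, one can find in polynomial time $H'\subseteq H$ with $|H'|\le\theta|H|+r$ such that*

$$f_i(H'\cup T)\ge\theta f_i(H)+f_i(T\mid H)\qquad\text{for all }T\subseteq N,\ i\in[r].$$

*Proof.* Order $H$ arbitrarily and prune it with unit costs and targets $\theta f_i(H)$. The vector $\theta\mathbf 1$ is feasible. Claim 3.1 gives the size bound and $f_i(H')\ge\theta f_i(H)$. Finally, $f_i(T\mid H')\ge f_i(T\mid H)$. ∎

### 3.2 Overview of Algorithmic Framework

Our three algorithms share the following notation. Fix an optimal solution $O$ and an integer $L\le|O|$. Let $G$ consist of the $L$ most expensive elements of $O$, let $O'=O\setminus G$, and let $\lambda$ be the least cost in $G$. Then

$$c(G)\ge L\lambda,\qquad c(a)\le\lambda\ \text{ for all }a\in O',\qquad c(G)+c(O')=\mathsf{OPT}.$$

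Each algorithm first finds $G$ or a substitute for it. It then applies the Covering Lemma to the elements of cost at most $\lambda$. The additive term of the lemma is charged to $G$, after thinning if necessary.

## 4 Multiple Submodular Covering Constraints

### 4.1 Algorithm Overview

Put $L=9r+6$ and $\theta=\min\{1,2\alpha/3\}$. Since $1-e^{-\alpha}\le(1-1/e)\alpha$ for $\alpha\ge1$, we have

$$\theta\ge1-e^{-\alpha}\qquad\text{and}\qquad\alpha-\theta\ge\alpha/3.$$

Compute a rational $\delta$ with $\alpha\le\ln(1/\delta)\le\alpha+1/(n+r)$.

**Algorithm 2.** Record every feasible set of size at most $L$ as a candidate. Next, for every $G\subseteq N$ of size $L$, run the following stages. Return the cheapest candidate.

- **Stage 1: Forming the residual instance.** Put $\lambda=\min_{a\in G}c(a)$ and $N'=\{a\notin G:c(a)\le\lambda\}$. Use the functions $f_i(\cdot\mid G)$ on $N'$ and the requirements $b_i'=\max\{0,b_i-f_i(G)\}$. Skip $G$ if this instance is infeasible.
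- **Stage 2: Covering.** Apply Lemma 3.1 to the residual instance, obtaining $T$.
- **Stage 3: Thinning the guess.** Apply Lemma 3.2 to $G$, with the original functions, obtaining $G'$. Record $G'\cup T$ as a candidate.

### 4.2 Analysis

*Proof of Theorem 1.1.* The running time follows from Lemmas 3.1 and 3.2. Every candidate satisfies (i), because

$$f_i(G'\cup T)\ge\theta f_i(G)+(1-\delta)b_i'\ge(1-e^{-\alpha})\big(f_i(G)+b_i'\big)\ge(1-e^{-\alpha})b_i.$$

It remains to find a candidate that satisfies (ii). If $|O|\le L$, take $O$ itself. Otherwise consider the set $G$ of Section 3.2. Then $O'$ is feasible for the residual instance. Since $c(O')+r\lambda\le(n+r)\lambda$, Lemma 3.1 gives

$$c(T)\le\alpha\,c(O')+(\alpha r+r+2)\lambda.\tag{4}$$

Thinning removes at least $(1-\theta)L-r$ elements, each of cost at least $\lambda$. Also $c(G)\le\alpha\,c(G)-(\alpha-1)L\lambda$. Therefore

$$c(G')\le\alpha\,c(G)-\big((\alpha-\theta)L-r\big)\lambda.\tag{5}$$

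Now $(\alpha-\theta)L-r\ge\alpha(3r+2)-r\ge\alpha r+r+2$. Adding (4) and (5) gives $c(G'\cup T)\le\alpha\,\mathsf{OPT}$. ∎

## 5 Covering Coverage Functions

### 5.1 Meeting the Requirements in Full

We split the points into heavy and shallow ones, as in [IV18, CIQVZ22, BCK25]. The Covering Lemma handles the shallow points for any choice of threshold.

*Proof of Theorem 1.4.* Put $L=r+1$ and $\tau=1-1/\rho$. Solutions with at most $L$ sets are found by enumeration. Otherwise guess $G$. Delete the points it covers, the sets in $G$, and the sets of cost above $\lambda$. On the remaining system, solve

$$\min\ c\cdot x\quad\text{subject to}\quad z_j\le\sum_{a\ni j}x_a,\qquad\sum_jA_{ij}z_j\ge b_i-f_i(G),\qquad 0\le x,z\le1.$$

The optimum is at most $c(O')$. Put $y_a=\min\{1,x_a/\tau\}$. Then $c\cdot y\le c(O')/\tau$, and $\sum_{a\ni j}y_a\ge\min\{1,z_j/\tau\}$ for every $j$.

Call $j$ *heavy* if $z_j\ge\tau$, and *shallow* otherwise. The vector $y$ is feasible for the Set Cover LP on the heavy points. By deletion-closure, we can cover these points with a family $H$ of cost at most $\beta c(O')/\tau$.

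Restrict the functions to the shallow points. By Claim 2.1, $y$ is a fractional cover for the requirements $\sum_{j\text{ shallow}}A_{ij}z_j/\tau$. Lemma 3.1 with $\delta=1/\rho$ gives a family $T$ that covers shallow weight at least $\sum_{j\text{ shallow}}A_{ij}z_j$ for each $i$. Thus $G\cup H\cup T$ is feasible. Its cost is at most

$$c(G)+\frac{\beta+\ln\rho}{\tau}\,c(O')+(r\ln\rho+r+1)\lambda.$$

Since $1+\ln\rho\le\beta+\ln\rho\le\rho-1$, the second term is at most $\rho\,c(O')$. The third is at most $(\rho-1)L\lambda\le(\rho-1)c(G)$. So the cheapest solution over all guesses costs at most $\rho\,\mathsf{OPT}$. ∎

### 5.2 A Fixed-Parameter Algorithm

For Theorem 1.2 we cannot enumerate $G$. We instead guess $\lambda$ and a bounded amount of numerical information about $O$.

**Algorithm preliminaries.** Assume $\epsilon<1$ and all $b_i>0$. Put

$$M=\lceil3/\epsilon\rceil,\qquad L=4M^2r,\qquad m=\ell L+\ell(M-1),\qquad\xi=\frac1{4mM}.$$

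Add $L$ empty sets of cost zero to $N$ and to $O$, so that $|O|\ge L$. Define $G$, $O'$ and $\lambda$ as in Section 3.2, and let $N'=\{a:c(a)\le\lambda\}$.

Let $\Omega$ be the disjoint union of copies $\Omega_1,\dots,\Omega_r$ of $U$. Give the copy of $j$ in $\Omega_i$ measure $A_{ij}/b_i$, and discard points of measure zero. Integrals and norms refer to this measure. Let $\chi_S$ be the indicator of the points covered by $S$, so that $f_i(S)/b_i=\int_{\Omega_i}\chi_S$.

Assign each point covered by $O$ to one member of $O$ that covers it. For $o\in O$, let the function $g^o$ equal $b_i/f_i(O)$ on the points of $\Omega_i$ assigned to $o$, for each $i$, and zero elsewhere.

A round of the algorithm has $m$ steps. Step $t$ has an unknown *target* $g_t$, and the algorithm picks a *response* $h_t:\Omega\to[0,1]$.

- For each $o\in G$ there are $\ell$ *integral* steps with target $g^o$. A response is a function $\chi_{\{a\}}$ with $a\in N$. Its cost is $c(a)$.
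- There are $\ell(M-1)$ *fractional* steps with target $\frac1M\sum_{o\in O'}g^o$. A response is a function $z/M$, where $y\in[0,1]^{N'}$ and $0\le z\le\min\{1,\sum_ay_a\chi_{\{a\}}\}$. Its cost is $c\cdot y$.

Each step has a response that dominates its target pointwise and costs $c(o)$ or $c(O')$, respectively. Moreover, for all $i$ and $t$,

$$\int_{\Omega_i}g_t\le1,\qquad\sum_tg_t\le\ell,\qquad\ell(1-1/M)\le\int_{\Omega_i}\sum_tg_t\le\ell.\tag{6}$$

**Algorithm 3.** Start with the partition $\mathcal P=\{\Omega_1,\dots,\Omega_r\}$, and perform $\ell r/\xi^2$ rounds of the following form.

1. Set $u_0=1$.
2. For $t=1,\dots,m$, guess the number $\int_Zu_{t-1}g_t$ for each cell $Z\in\mathcal P$, rounded down to a multiple of $\xi/|\mathcal P|$. Pick a cheapest response $h_t$ such that $\int_Zu_{t-1}h_t$ is at least the guessed number for every $Z$. Set $u_t=u_{t-1}(1-h_t)$.
3. Refine $\mathcal P$ according to the values $\lfloor(1-u_t)/\xi\rfloor$ for $t=1,\dots,m$.

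A branch is abandoned if no response exists. The number of cells, and hence the number of sequences of numerical guesses, is bounded in terms of $r,\ell,\epsilon$.

Responses are found by scanning $N$ or by computing an optimal vertex of a linear program. Only $|\mathcal P|$ rows of that program involve $u_{t-1}$. By Cramer's rule, if the values of $u_{t-1}$ have a common denominator of $b$ bits, then those of $u_t$ have one of $O(|\mathcal P|)(b+\mathrm{poly}(|I|+L))$ bits. The total time is thus $\Gamma(r,\ell,\epsilon)\,\mathrm{poly}(|I|)$.

**Analysis.** Consider the branch in which every guess is correct. There an integral response for $o$ costs at most $c(o)$, and a fractional response costs at most $c(O')$.

**Lemma 5.1.** *In some round, $\int_{\Omega_i}(1-u_m)\ge1-e^{-\ell}-2/M$ for all $i$.*

*Proof.* Let $p_t$ and $p_t'$ be the functions obtained by averaging $g_t$ over the cells at the start and at the end of a round. By (6), the energy $\sum_t\|p_t\|_2^2$ is always at most $\ell r$. By orthogonality, a round increases it by $\sum_t\|p_t'-p_t\|_2^2$. So there is a round in which $\|p_t'-p_t\|_2\le\xi$ for all $t$. Fix this round, and let $\mathcal P$ be its starting partition.

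Fix $i$. We may assume $\int_{\Omega_i}(1-u_m)\le1$, since otherwise there is nothing to prove. For a step $t$, put $v=1-u_{t-1}$ and $v'=\xi\lfloor v/\xi\rfloor$. The function $v'$ is constant on the refined cells, and $\int_{\Omega_i}(v')^2\le1$. Also $\int_Z(g_t-p_t)=0$ for each $Z\in\mathcal P$. Summing over the cells $Z\subseteq\Omega_i$ of $\mathcal P$ gives

$$\sum_Z\Big|\int_Zu_{t-1}(g_t-p_t)\Big|=\sum_Z\Big|\int_Zv\,(g_t-p_t)\Big|\le\xi\int_{\Omega_i}(g_t+p_t)+\int_{\Omega_i}v'\,|p_t'-p_t|\le3\xi.$$

The last step uses (6) and Cauchy–Schwarz. By the choice of $h_t$, it follows that

$$\int_Zu_t\le(1-p_t(Z))\int_Zu_{t-1}+\Delta_{t,Z},\qquad\text{where }\Delta_{t,Z}\ge0\text{ and }\sum_Z\Delta_{t,Z}\le4\xi.$$

Unroll this recurrence and sum over the cells. We have $\prod_t(1-p_t)\le\exp(-\sum_tp_t)$, and $1-e^{-x}\ge(1-e^{-\ell})x/\ell$ on $[0,\ell]$. Therefore

$$\int_{\Omega_i}(1-u_m)\ge\frac{1-e^{-\ell}}{\ell}\int_{\Omega_i}\sum_tp_t-4m\xi\ge1-e^{-\ell}-\frac2M.\qquad∎$$

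*Proof of Theorem 1.2.* We convert each round of each branch into a candidate as described below. We return the cheapest candidate that meets the coverage bound. It suffices to analyze the round from Lemma 5.1.

Process the fractional steps one at a time. For a step with $h_t=z/M$, let $\omega=\prod_{s\ne t}(1-h_s)$, using the current responses. Consider the coverage functions $T\mapsto\int_{\Omega_i}\omega\chi_T$ on $N'$, with requirements $\int_{\Omega_i}\omega z$. By Claim 2.1, the vector $y$ of this step is a fractional cover.

Apply Lemma 3.1 with $\delta=1-1/M$, for which $\ln(1/\delta)\le1/(M-1)$. It gives a set $T_t$ with

$$\int_{\Omega_i}\omega\chi_{T_t}\ge\int_{\Omega_i}\omega h_t\quad\text{for all }i,\qquad c(T_t)\le\frac{c(O')}{M-1}+3r\lambda.$$

Replace $h_t$ by $\chi_{T_t}$. This does not decrease $\int_{\Omega_i}\big(1-\prod_s(1-h_s)\big)$ for any $i$.

Let $T$ be the union of the sets $T_t$, and let $H$ be the set of elements chosen in the integral steps. Then

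$$f_i(H\cup T)\ge(1-e^{-\ell}-2/M)\,b_i,\qquad c(T)\le\ell\,c(O')+3\ell Mr\lambda.$$

Thin $H$ with $\theta=1-1/M$, and take $H'\cup T$ as the candidate. Lemma 3.2 gives $f_i(H'\cup T)\ge\theta f_i(H\cup T)\ge(1-e^{-\ell}-\epsilon)b_i$.

Give each integral step for $o$ a budget of $c(o)\ge\lambda$. These budgets sum to $\ell\,c(G)$. Charge each element of $H'$ to one step that chose it. At least $\ell L/M-r\ge3\ell Mr$ steps remain uncharged, so $c(H')\le\ell\,c(G)-3\ell Mr\lambda$. Hence $c(H'\cup T)\le\ell\,\mathsf{OPT}$. ∎

## 6 Lower Bounds on the Running Time

We reduce from constraint satisfaction with binary constraints (2-CSP).

**Theorem 6.1 (Bafna, Karthik C. S. and Minzer [BKM25]).** *Assume ETH. For every $\epsilon^*>0$ there is $C$ such that no algorithm running in time $\Gamma(k)\,q^{k/\log^Ck}$ can distinguish satisfiable 2-CSP instances with $k$ variables, $O(k)$ constraints and alphabet $[q]$ from those in which every assignment satisfies at most an $\epsilon^*$ fraction of the constraints. The same lower bound holds for instances whose constraint graph is complete.*

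### 6.1 The Gadget

Fix $\ell$. The gadget has ground set $[K]\times[q]$, and a *column* is a set $[K]\times\{s\}$. A *pattern* is a set $\{(j,s):s\in\Lambda_j\}$, where $\Lambda_1,\dots,\Lambda_K\subseteq[q]$ are pairwise disjoint non-empty lists of size at most $\ell$ such that:

- (P1) $\min\Lambda_1<\dots<\min\Lambda_K$.
- (P2) For each $j'$ and $t\in\Lambda_{j'}$, the number of members of $\Lambda_j$ below $t$ is the same for all $j<j'$.

For some $K'=K'(K,\ell)$, any $K'$ pairwise disjoint non-empty lists of size at most $\ell$ include $K$ that form a pattern. To see this, sort the lists by their minima. Color each pair $j<j'$ by the sequence of counts in (P2), listed in increasing order of $t$. The number of colors depends only on $\ell$, so Ramsey's theorem applies.

**Lemma 6.1.** *In each of the following cases there is a constant $K$ such that, for every $q$, there is a monotone submodular function $h$ on $[K]\times[q]$ with $h(\emptyset)=0$, with $h\ge1$ on columns, and with $h<\tau$ on patterns.*

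- *(a) $\tau=1-e^{-\ell}+\epsilon$ for any fixed $\epsilon>0$, and $h$ is a weighted coverage function constructible in time $\mathrm{poly}(q)$.*
- *(b) $\tau=1-e^{-\ell}-\epsilon_\ell>0$ for a suitable $\epsilon_\ell>0$, and $h$ can be evaluated in time $\mathrm{poly}(q)$.*

*Proof.* Let $J_1,\dots,J_q$ be uniform on $[K]$, and put $R=\{(J_s,s):s\in[q]\}$. The random set $R$ meets every column.

For (a), let $K$ be a large power of two. Take the $J_s$ to be $\ell K$-wise independent on a sample space of size $\mathrm{poly}(q)$, using random polynomials over a field of characteristic two. Put $h(X)=\Pr[X\cap R\ne\emptyset]$. A pattern has at most $\ell K$ elements, all in different columns. Its value is at most $1-(1-1/K)^{\ell K}<\tau$.

For (b), let $K=3m$ and take the $J_s$ fully independent. On the first, second and last thirds of $[K]$, let $\phi$ take the values $1,-1,0$, and let $\psi$ take the values $0,1,-1$. Both have mean zero. For an integer $D\ge10$, put $\eta=1/(8D^3)$ and $\zeta=30(3/4)^{D-1}$. Fix $D$ so large that

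$$\zeta\le\epsilon_\ell:=e^{-\ell}\eta/300.$$

Define the signed weight

$$W=1-\eta\sum_{t\in[q]}\ \sum_{s,s'<t,\ s\ne s'}\phi(J_s)\phi(J_{s'})\psi(J_t),$$

and let $h=h_0+h_1$, where

$$h_0(X)=\mathbb E\big[W\,\mathbf 1_{X\cap R\ne\emptyset}\big],\qquad h_1(X)=\zeta\Big(1-\big(1-\tfrac1{2K}\big)^{|X|}\Big).$$

Since $\mathbb EW=1$, columns have value at least $1$. The $J_s$ remain independent when conditioned on $X\cap R=\emptyset$, so $h$ can be evaluated term by term in polynomial time. Its values have a common denominator of $O(q)$ bits.

*Monotonicity and submodularity.* Fix $X$. Let $y_s$ be the fraction of column $s$ that lies in $X$, and put $y=\sum_sy_s=|X|/K$. For a set $Z$ disjoint from $X$, of size $z\in\{1,2\}$, let $\mathcal E_Z$ be the event that $X\cap R=\emptyset$ and $Z\subseteq R$. For distinct $a,a'\notin X$,

$$h_0(a\mid X)=\mathbb E[W\mathbf 1_{\mathcal E_{\{a\}}}],\qquad h_0(a\mid X)-h_0(a\mid X\cup\{a'\})=\mathbb E[W\mathbf 1_{\mathcal E_{\{a,a'\}}}].$$

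The corresponding differences of $h_1$ equal $\zeta(2K)^{-z}(1-\frac1{2K})^{Ky}$, which is at least $\zeta K^{-z}2^{-y}/4$. It therefore suffices to prove

$$\mathbb E[W\mathbf 1_{\mathcal E_Z}]\ge-\zeta K^{-z}2^{-y}/4.\tag{7}$$

We may assume $\Pr[\mathcal E_Z]>0$. Multiplying the probabilities column by column gives $\Pr[\mathcal E_Z]\le K^{-z}e^{2-y}$.

Conditioned on $\mathcal E_Z$, the $J_s$ are independent. If column $s$ does not meet $Z$, then $J_s$ is uniform on the rows $j$ with $(j,s)\notin X$. In that case the means of $\phi(J_s)$ and $\psi(J_s)$ have absolute value at most $\min\{1,y_s/(1-y_s)\}\le2y_s$. At most two columns meet $Z$, so

$$\mathbb E[W\mid\mathcal E_Z]\ge1-\eta(2y+2)^3=1-(y+1)^3/D^3.$$

This proves (7) for $y\le D-1$. For larger $y$ the function $(2/e)^y(y+1)^3$ is decreasing, so

$$4e^2(2/e)^y(y+1)^3/D^3\le4e^2(2/e)^{D-1}\le\zeta.$$

This proves (7) in the remaining case.

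*The value of a pattern.* Let $X$ be a pattern, and write $j(s)=j$ for $s\in\Lambda_j$. Condition on $X\cap R=\emptyset$. The mean of $\phi(J_s)$ is then $-\phi(j(s))/(K-1)$ if $s$ is in a list, and zero otherwise. The same holds for $\psi$.

In the following sums, $s$ and $t$ range over the members of the lists. With $\Phi_t=\sum_{s<t}\phi(j(s))$, we get

$$\mathbb E[W\mid X\cap R=\emptyset]\ge1+\frac{\eta}{(K-1)^3}\Big(\sum_t\psi(j(t))\,\Phi_t^2-(\ell K)^2\Big).$$

The subtracted quantity bounds the diagonal terms $s=s'$.

If $j(t)$ lies in the last third, then $\Phi_t=0$ by (P2). So every term $\psi(j(t))\Phi_t^2$ is non-negative. Now let $t=\min\Lambda_{m+i}$ with $i\in[m]$. By (P1) and (P2), the lists with index below $m+i$ all have the same positive number of members below $t$, and the other lists have none. Hence $\Phi_t\ge m-i+1$.

The sum over $t$ is therefore at least $m^3/3=K^3/81$. For large $K$ this gives

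$$h(X)\le1-(1-1/K)^{\ell K}(1+\eta/100)+\zeta.$$

As $K\to\infty$, the right side tends to a limit of at most $1-e^{-\ell}-2\epsilon_\ell$. So it is below $\tau$ for a sufficiently large constant $K$. ∎

### 6.2 The Reduction

Fix $\alpha<\ell+1$, and take $K$, $h$ and $\tau$ from either case of Lemma 6.1. Let $K'$ be as above, and define the constants

$$\gamma=1-\frac\alpha{\ell+1},\qquad\gamma'=\frac\gamma{2\ell+2},\qquad\nu=\frac{\gamma'}{2(K')^\ell},\qquad\kappa=\frac{\nu^2}{2\ell K'}.$$

**Blocks.** If $\ell=1$, take a sparse instance from Theorem 6.1, and call each constraint, with its two variables, a *block*. If $\ell\ge2$, take a complete instance on the variables $[k]$. Its blocks are the arithmetic progressions of length $\ell+1$ in $[k]$, each with the constraints among its variables.

In both cases, any two variables of a block share a constraint of that block. Each constraint lies in at most $\binom{\ell+1}2$ blocks. The size of the family $\mathcal B$ of blocks is within a constant factor of the number of constraints.

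**Test tuples.** Let $\mathcal B_v$ be the family of blocks containing the variable $v$, and let $d_v=|\mathcal B_v|$. Ignore variables with $d_v=0$. Choose $\mathcal T_v\subseteq\mathcal B_v^{K'}$ of size $O(d_v)$ that meets every product $A_1\times\dots\times A_{K'}$ with $A_j\subseteq\mathcal B_v$ and $|A_j|\ge\nu d_v$.

Such a family exists. There are at most $2^{K'd_v}$ products, and $\lceil K'd_v\nu^{-K'}\rceil$ random tuples miss a given one with probability at most $e^{-K'd_v}$. Exhaustive search finds the family in time depending only on $k$.

**The MSC instance.** The elements are the pairs $(B,\sigma)$, where $B$ is a block and $\sigma$ is an assignment to its variables that satisfies its constraints. All costs and requirements equal $1$. There are two kinds of function.

- For each block $B$, include the indicator that $S$ contains some element $(B,\sigma)$.
- For each variable $v$, each tuple in $\mathcal T_v$, and each ordered selection $(B_1,\dots,B_K)$ of $K$ of its entries, include
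$$S\mapsto h\big(\{(j,\sigma(v)):j\in[K],\ (B_j,\sigma)\in S\}\big).$$

The map inside $h$ preserves unions. So these functions are monotone submodular, and in case (a) they are weighted coverage functions. We have $r=\Theta(|\mathcal B|)$ and $|I|\le\Gamma(k)\,q^{O(1)}$.

If the 2-CSP is satisfiable, restrict a satisfying assignment to every block. Each copy of $h$ is then evaluated on a column, so $\mathsf{OPT}\le|\mathcal B|$.

**Lemma 6.2.** *There is $\epsilon^*>0$, depending only on $\ell,\alpha,K$, with the following property. If $|S|\le\alpha|\mathcal B|$ and every function has value at least $\tau$ on $S$, then some assignment satisfies more than an $\epsilon^*$ fraction of the 2-CSP constraints.*

*Proof.* Every block has an element in $S$, since $\tau>0$. Call a block *light* if it has at most $\ell$ elements in $S$. At least $\gamma|\mathcal B|$ blocks are light.

The *list* of a light block $B$ at a variable $v\in B$ is $\{\sigma(v):(B,\sigma)\in S\}$. A label is *popular* at $v$ if it appears in at least $\kappa d_v$ lists at $v$. There are at most $\ell/\kappa$ such labels. A light block is *scattered* at $v$ if its list at $v$ has no popular label.

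We claim that fewer than $\gamma'd_v$ blocks are scattered at $v$. Suppose otherwise. Color the labels independently and uniformly with $K'$ colors. Let $A_j$ consist of the blocks scattered at $v$ whose list at $v$ is entirely of color $j$. Then $\mathbb E|A_j|\ge2\nu d_v$.

A scattered list meets at most $\ell\kappa d_v$ lists, counting itself. Hence $\operatorname{Var}|A_j|\le\ell\kappa d_v^2$, and Chebyshev's inequality gives

$$\Pr\big[|A_j|<\nu d_v\big]\le\ell\kappa/\nu^2=1/(2K').$$

So for some coloring every $A_j$ has size at least $\nu d_v$. Some tuple of $\mathcal T_v$ then lies in $A_1\times\dots\times A_{K'}$. Its lists are pairwise disjoint, so $K$ of them form a pattern. The corresponding function has value below $\tau$, a contradiction. This proves the claim.

Since $\sum_vd_v=(\ell+1)|\mathcal B|$, at least $\gamma|\mathcal B|/2$ light blocks are scattered at no variable. Such a block has $\ell+1$ variables and at most $\ell$ selected assignments. One of these assignments therefore gives popular labels to two different variables, and these labels satisfy the constraint between them.

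Thus a constant fraction of all constraints can each be satisfied by a pair of popular labels. Assign to every variable a uniformly random popular label, or an arbitrary label if it has none. Each of these constraints is satisfied with probability at least $(\kappa/\ell)^2$, and the lemma follows. ∎

*Proof of Theorem 1.3.* Apply Theorem 6.1 with the constant $\epsilon^*$ of Lemma 6.2, and build the MSC instance. Reject if $f_i(N)<1$ for some $i$. Otherwise run the supposed algorithm, and accept exactly when its output has at most $\alpha|\mathcal B|$ elements. Satisfiable instances are accepted. By Lemma 6.2, instances of value at most $\epsilon^*$ are rejected.

We have $r=O(k)$ if $\ell=1$ and $r=O(k^2)$ otherwise, so $\bar r=O(k)$. By duplicating functions we may also assume $r\ge k$. The total time is then $\Gamma(k)\,q^{O(k/\log^Ck)}$. For sufficiently large $C$ this contradicts Theorem 6.1. ∎

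## References

- [BBB21] S. Bandyapadhyay, A. Banik, S. Bhore. On fair covering and hitting problems. WG 2021.
- [BCK25] T. Bajpai, C. Chekuri, P. Kulkarni. Covering a few submodular constraints and applications. arXiv:2507.09879, 2025.
- [BF18] N. Buchbinder, M. Feldman. Deterministic algorithms for submodular maximization problems. *ACM Trans. Algorithms*, 2018.
- [BF81] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
- [BG81] I. Bárány, V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.*, 1981.
- [BGKR14] S. K. Bera, S. Gupta, A. Kumar, S. Roy. Approximation algorithms for the partition vertex cover problem. *Theoret. Comput. Sci.*, 2014.
- [BKM25] M. Bafna, Karthik C. S., D. Minzer. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. STOC 2025.
- [CGQ15] C. Chekuri, S. Gupta, K. Quanrud. Streaming algorithms for submodular function maximization. ICALP 2015.
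- [CIQVZ22] C. Chekuri, T. Inamdar, K. Quanrud, K. Varadarajan, Z. Zhang. Algorithms for covering multiple submodular constraints and applications. *J. Comb. Optim.*, 2022.
- [CVZ10] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS 2010.
- [DS14] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014.
- [Fei98] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- [GK07] N. Garg, J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*, 2007.
- [IV18] T. Inamdar, K. Varadarajan. On partial covering for geometric set systems. SoCG 2018.
- [NVZ25] S. Nematollahi, A. Vladu, J. Zhao. Fixed-parameter tractable submodular maximization over a matroid. arXiv:2509.01591, 2025.
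- [SM25] F. Spaeh, A. Miyauchi. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525, 2025.
- [Svi04] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.*, 2004.
- [Udw18] R. Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. NeurIPS 2018.
- [Wol82] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.
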